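# How Far from Quasiconvex Is the Least Squares Error of an Exponential Fit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are fitted by $a\exp(kt)+b$ in the max-norm, the error is a quasiconvex function of the rate $k$. The TAC algorithm rests on this fact, but in practice it is run with least squares. We determine what replaces quasiconvexity in that case. For every dataset, the residual sum of squares, minimized over $a,b\in\mathbb R$, is the sum of two nonnegative functions of $k$, one nondecreasing and one nonincreasing. Equivalently, the depths of all its secondary minima add up to at most its least value. Conversely, every finite sequence of this form is approximated by the errors of suitable datasets at suitable rates. The proof goes through an alternating Bessel inequality for unit vectors with a totally positive Gram matrix. We deduce a rule for discarding rates, which applies to demand curves and to the exponential autoregressive model of order one. The decomposition fails for order two.

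## 1. Introduction

This paper has two objectives. The first is to find out which shapes the least squares error of an exponential fit can take as a function of the rate. The second is to apply the answer to the TAC algorithm and to the economic models that Cabello Sánchez, Fernández Torvisco and Arias fit with it in [2].

Consider data $\mathfrak t=(t_1,\dots,t_n)$ and $T=(T_1,\dots,T_n)$, with $n\ge2$ and $t_1<\dots<t_n$, and weights $w_i>0$. Put $\phi_k(t)=(e^{kt}-1)/k$ and $\phi_0(t)=t$. We say that $a\phi_k+b$ has *rate* $k$. These functions are the exponentials plus constants if $k\ne0$, and the lines if $k=0$. For $1\le p<\infty$ define
$$
\mathcal E_p(k)^p=\min_{a,b\in\mathbb R}\sum_{i=1}^n w_i\,|T_i-a\phi_k(t_i)-b|^p,\qquad \mathcal R(k)=\mathcal E_2(k)^2 ,
$$
and let $\mathcal E_\infty(k)$ be the corresponding error in the max-norm.

A function $F$ of one variable is *quasiconvex* if $F(k_1)\le\max\{F(k_0),F(k_2)\}$ whenever $k_0<k_1<k_2$. It was proved in [1, Theorem 2.17] that $\mathcal E_\infty$ is quasiconvex on $(-\infty,0)$, so that its minimum can be located by sampling. The existence of a best approximation was settled in [2], and its computation in [3]. The authors of [1] had first tried to prove that $\mathcal E_2$ is quasiconvex, and changed the norm when they could not. They still ran TAC with least squares, as does the package *nlstac*, relying on the absolute minimum being deep and wide compared with the others.

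Least squares fits by exponentials need not be unique [4], and their stationarity equations are studied in [5]. There are also criteria for recognizing a global minimum [6, 7], and recent estimates of the basin of convexity around the solution in separable problems [8]. We ask a different question: *how deep can the secondary valleys of $\mathcal R$ be, taken together, when nothing is assumed about the data?* We know of no earlier work on it. Our main results are the following.

- For every dataset, every $m\ge0$ and all $k_0<k_1<\dots<k_{2m}$,
$$
\mathcal R(k_0)-\mathcal R(k_1)+\mathcal R(k_2)-\dots+\mathcal R(k_{2m})\ \ge\ 0. \tag{1}
$$
Equivalently, $\mathcal R$ is the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing one. In particular, the depths of the secondary minima add up to at most $\inf\mathcal R$ (Theorem 4.4).
- Every finite sequence that satisfies these inequalities is approximated arbitrarily well by values of $\mathcal R$, for some dataset and some increasing rates (Theorem 5.1). So the bound on the total depth is sharp.
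- Inequality (1) gives a lower bound for $\mathcal R$ between sampled rates. It also holds for the exponential autoregressive model of order one, but not for order two (Section 6).

**Remark 1.1.** A nonnegative function is quasiconvex exactly when it has the form $\max\{A,B\}$, with $A\geq0$ nondecreasing and $B\geq0$ nonincreasing. Our result says that $\mathcal E_2$ always has the form $\sqrt{A^2+B^2}$. In both cases, the two monotone parts are combined by the norm used for fitting.

Section 2 treats three rates, for every $p$. Section 3 proves the inequality behind (1), and Section 4 applies it to arbitrary datasets. Section 5 contains the examples that show sharpness, and Section 6 covers the second objective.

Finally, some terminology. A matrix is *totally positive* (TP) if all its minors are positive, and *totally nonnegative* (TN) if they are all nonnegative. A *TP family* is a finite sequence of unit vectors in a Euclidean space whose Gram matrix is TP. Every subsequence of a TP family is a TP family.

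## 2. Three rates

The case $m=1$ of (1) needs no new idea. It follows from the betweenness property used in [1, Proposition 2.13]. That proposition is stated for best approximations with negative rates, so we prove the version we need.

**Lemma 2.1.** *Let $k_0<k_1<k_2$, and let $f_0$ and $f_2$ have rates $k_0$ and $k_2$. Some $f_1$ with rate $k_1$ satisfies $\min\{f_0,f_2\}\le f_1\le\max\{f_0,f_2\}$ on $[t_1,t_n]$.*

*Proof.* If one function is nondecreasing and the other nonincreasing, take as $f_1$ the constant value of $f_0$ at a point where $|f_0-f_2|$ is least. Otherwise we may assume that both increase. In the variable $x=\phi_{k_1}(t)$, the function $f_0$ is concave, $f_2$ is convex, and we need an affine $f_1$.

If $f_0\le f_2$ throughout, a line separates them. If not, $J=\{f_2\le f_0\}$ is a nondegenerate interval, and we let $f_1$ be the line that agrees with $f_0$ at the ends of $J$. Then $f_2\le f_1\le f_0$ on $J$, and $f_0\le f_1$ outside $J$. An end of $J$ that is interior to the domain is a zero of the convex function $f_2-f_1$, so $f_1\le f_2$ beyond it. ∎

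**Proposition 2.2.** *If $1\le p<\infty$ and $k_0<k_1<k_2$, then $\mathcal E_p(k_1)^p\le\mathcal E_p(k_0)^p+\mathcal E_p(k_2)^p$.*

*Proof.* Apply Lemma 2.1 to best approximations $f_0$ and $f_2$. For every $i$,
$$|T_i-f_1(t_i)|^p\le|T_i-f_0(t_i)|^p+|T_i-f_2(t_i)|^p.$$
Multiply by $w_i$ and add. ∎

**Remark 2.3.** This controls one valley at a time. It would allow $\mathcal R$ to oscillate between $1$ and $2$ any number of times. Inequality (1) allows only one such excursion.

## 3. Totally positive families

In this section we prove an alternating form of Bessel's inequality, Theorem 3.5. Its proof eliminates two vectors at a time, and the coefficients that appear are quotients of Pfaffians. We first obtain the inequalities between these Pfaffians that the elimination needs.

We use three classical facts, due to Whitney, Loewner and Cryer; see [9, Chapter 2] and [10].

- **(F1)** Every TN matrix is a limit of TP matrices.
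- **(F2)** Every invertible TN matrix is a product of positive diagonal matrices and matrices $I+cE_{i,i\pm1}$ with $c\ge0$, where the $E_{ij}$ are the matrix units.
- **(F3)** Every square TP matrix equals $UL$, where $U$ is upper triangular, $L$ is lower triangular, and both are TN with positive diagonal. If the matrix is symmetric, we may take $L=U^{\mathsf T}$.

Fact (F3) is the usual $LU$ factorization with the indices in reverse order.

### 3.1. Products of vectors

We multiply vectors in the Clifford algebra of the Euclidean space, the associative algebra in which $xx=\|x\|^2$. For a sequence of vectors $(x_i)$ and a set of indices $S$, let $x_S$ be the product of the $x_i$ with $i\in S$, in increasing order. If $e_1,\dots,e_d$ is an orthonormal basis, the $e_i$ anticommute and the $e_S$ form a basis of the algebra.

Let $\tau(X)$ be the coefficient of $e_\emptyset=1$ in $X$. It does not depend on the orthonormal basis. By Wick's formula, $\tau(x_1\cdots x_{2r})$ is the Pfaffian of the skew-symmetric matrix with entries $\langle x_i,x_j\rangle$ above the diagonal. Hence, if $\Gamma$ is a product of an even number of vectors, the classical identity for overlapping Pfaffians [11] gives
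$$
\tau(\Gamma)\tau(\Gamma xyzu)=\tau(\Gamma xy)\tau(\Gamma zu)-\tau(\Gamma xz)\tau(\Gamma yu)+\tau(\Gamma xu)\tau(\Gamma yz) \tag{2}
$$
for all vectors $x,y,z,u$.

We write $x\wedge y=xy-\langle x,y\rangle$. This is a combination of the $e_se_t$ with $s<t$, whose coefficients are the $2\times2$ minors of the coordinates of $x$ and $y$. Using an orthonormal basis of a plane that contains $x$ and $y$, one sees that $x(x\wedge y)$ and $y(x\wedge y)$ are vectors and that $(x\wedge y)^2$ is a scalar.

The next lemma is an algebraic form of the familiar link between Pfaffians and systems of nonintersecting or annihilating paths [12, 13].

**Lemma 3.1.** *Let $x_1,\dots,x_d$ be any vectors, let $C$ be an invertible TN matrix, and let $y_i=\sum_jC_{ij}x_j$. Every $y_S$ is a nonnegative combination of products $x_{S'}$.*

*Proof.* The property is preserved under products of matrices and is clear for positive diagonal ones. By (F2), we may assume that only one vector changes: $y_i=x_i+cx_j$, with $j=i\pm1$ and $c\ge0$.

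If $i\notin S$, then $y_S=x_S$. If $i\in S$ and $j\notin S$, then $y_S=x_S+c\,x_{(S\setminus\{i\})\cup\{j\}}$. If $i,j\in S$, then $y_S=x_S+c\|x_j\|^2x_{S\setminus\{i,j\}}$. ∎

**Corollary 3.2.** *If $(v_i)$ is a TP family and $|S|$ is even, then $\tau(v_S)>0$.*

*Proof.* By (F3), the $v_i$ have an invertible TN coordinate matrix in some orthonormal basis of their span. So Lemma 3.1 gives $\tau(v_S)\ge0$.

For strictness we use induction on $|S|$, starting from $\tau(1)=1$. Let $i<j$ be the first two elements of $S$. The Pfaffian $\tau(v_S)$ is an affine function of the entry $\langle v_i,v_j\rangle$, with slope $\tau(v_{S\setminus\{i,j\}})>0$. Lowering this entry and its mirror image slightly leaves the Gram matrix of a TP family. The new Pfaffian is strictly smaller and still nonnegative. ∎

**Lemma 3.3.** *Let $2\le r\le d$. Suppose that the matrix whose rows are the coordinates of $u_1,\dots,u_r$ in an orthonormal basis $e_1,\dots,e_d$ is TN. Then the coefficient of $e_{d-1}e_d$ in $u_1\cdots u_{r-2}\,(u_{r-1}\wedge u_r)$ is nonnegative.*

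*Proof.* Add $d-r$ zero rows on top of the matrix. By (F1) and continuity, it is enough to consider an element $y_S\,(y_{d-1}\wedge y_d)$, where $y_1,\dots,y_d$ are the rows of a square TP matrix.

Factor this matrix as $UL$, as in (F3), and let $x_1,\dots,x_d$ be the rows of $L$. As $U$ is upper triangular, $y_{d-1}\wedge y_d$ is a positive multiple of $W=x_{d-1}\wedge x_d$. By Lemma 3.1, $y_S$ is a nonnegative combination of products $XY$, where
$$
X=x_{S'}\ \text{ with }\ S'\subset\{1,\dots,d-2\},\qquad Y\in\{1,\ x_{d-1},\ x_d,\ x_{d-1}x_d\}.
$$
So it suffices to treat $XYW$.

As $L$ is lower triangular, $X$ involves only $e_1,\dots,e_{d-2}$. Moreover, $\tau(X)\ge0$ by Lemma 3.1 applied to $L$. For the four choices of $Y$ we have $YW=\kappa W+Z$, where $Z$ is a scalar or a vector and $\kappa$ equals $1$, $0$, $0$ and $\langle x_{d-1},x_d\rangle$, respectively. Since $L$ has nonnegative entries, $\kappa\ge0$.

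No term of $XZ$ contains both $e_{d-1}$ and $e_d$. In $XW$, the term $e_{d-1}e_d$ can only come from the scalar part of $X$ and the term $e_{d-1}e_d$ of $W$. The coefficient is therefore $\kappa\,\tau(X)L_{d-1,d-1}L_{dd}\ge0$. ∎

**Proposition 3.4.** *Let $v_0,\dots,v_N$ be a TP family, let $h\geq0$ be even, and let $\Gamma=v_0\cdots v_{h-1}$. If $h+1\le i<j\le N$, then*
$$
\tau(\Gamma v_hv_i)\,\tau(\Gamma v_{h+1}v_j)\ \ge\ \tau(\Gamma v_hv_j)\,\tau(\Gamma v_{h+1}v_i).
$$

*Proof.* Put $W=v_h\wedge v_{h+1}$ and $W'=v_i\wedge v_j$. By (2), the left side minus the right side equals
$$
\tau(\Gamma v_hv_{h+1})\tau(\Gamma v_iv_j)-\tau(\Gamma)\tau(\Gamma v_hv_{h+1}v_iv_j)
=\tau(\Gamma W)\tau(\Gamma W')-\tau(\Gamma)\tau(\Gamma WW'), \tag{3}
$$
because the scalar parts of $v_hv_{h+1}$ and $v_iv_j$ cancel.

Apply (F3) to the Gram matrix of the subfamily indexed by $\{0,\dots,h+1\}\cup\{i,j\}$. We obtain an orthonormal basis $e_1,\dots,e_d$ of its span in which its coordinate matrix is upper triangular and TN, with positive diagonal. The last two vectors are $v_i$ and $v_j$, also when $i=h+1$. Thus $W'=c\,e_{d-1}e_d$ with $c>0$.

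In this basis $W$ has nonnegative coefficients, and so does $\Gamma$ by Lemma 3.1. Since $(e_se_t)^2=-1$ for $s\ne t$, both $\tau(\Gamma W)$ and $\tau(\Gamma W')$ are nonpositive, while $\tau(\Gamma)\ge0$. Finally, $-\tau(\Gamma WW')$ is $c$ times the coefficient of $e_{d-1}e_d$ in $\Gamma W$, which is nonnegative by Lemma 3.3. So (3) is nonnegative. ∎

### 3.2. An alternating Bessel inequality

**Theorem 3.5.** *If $v_0,\dots,v_{2m}$ is a TP family, then every vector $x$ satisfies*
$$
\sum_{j=0}^{2m}(-1)^j\langle x,v_j\rangle^2\le\|x\|^2 .
$$

*Proof.* All indices below are at most $2m$. For even $h$, put $\Gamma_h=v_0\cdots v_{h-1}$ and
$$
g^h_{ij}=\frac{\tau(\Gamma_hv_iv_j)}{\tau(\Gamma_h)}\qquad(h\le i\le j).
$$
These numbers are positive by Corollary 3.2. Also $g^h_{ii}=1$ and $g^0_{ij}=\langle v_i,v_j\rangle$. For real $y_0,\dots,y_{2m}$, define
$$
Q_h=\sum_{j>h,\ j\text{ odd}}y_j^2+\sum_{h\le i<j}g^h_{ij}\,y_iy_j .
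$$
Then
$$
2Q_0=\Big\|\sum_j y_jv_j\Big\|^2-\sum_j(-1)^jy_j^2,\qquad Q_{2m}=0. \tag{4}
$$

*One elimination step.* Fix an even $h<2m$. For $j\ge h+1$, put
$$
\alpha_j=\frac{g^h_{hj}}{g^h_{h,h+1}},\qquad \beta_j=g^h_{h+1,j}-\alpha_j,\qquad \rho_j=\frac{\beta_j}{\alpha_j},\qquad \sigma_j=\sum_{l\ge j}\alpha_ly_l .
$$
We have $\alpha_{h+1}=1$ and $\rho_{h+1}=0$, and Proposition 3.4 says that $\rho_j$ is nondecreasing in $j$. Identity (2) gives
$$
g^{h+2}_{ij}=g^h_{ij}-\alpha_i\beta_j+\alpha_j\beta_i\qquad(h+2\le i<j).
$$

Suppose that
$$
y_{h+1}=-\sigma_{h+2}. \tag{5}
$$
The terms of $Q_h$ that contain $y_h$ add up to $g^h_{h,h+1}y_h\sigma_{h+1}=0$. The remaining terms that contain $y_{h+1}$ add up to
$$
y_{h+1}\Big(y_{h+1}+\sum_{j\ge h+2}(\alpha_j+\beta_j)y_j\Big)=-\sigma_{h+2}\sum_{j\ge h+2}\beta_jy_j .
$$
Therefore, with all summation indices at least $h+2$,
$$
\begin{aligned}
Q_{h+2}-Q_h&=\Big(\sum_i\alpha_iy_i\Big)\Big(\sum_j\beta_jy_j\Big)-\sum_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)y_iy_j\\
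&=\sum_{i,j}\rho_{\min\{i,j\}}\,\alpha_i\alpha_jy_iy_j
=\sum_l(\rho_l-\rho_{l-1})\,\sigma_l^2\ \ge\ 0 .
\end{aligned}
$$

*Conclusion.* Let $z_j=\langle x,v_j\rangle$, and take $y_j=z_j$ for even $j$. Condition (5) expresses $y_{h+1}$ in terms of later coordinates, so we can impose it successively for $h=2m-2,\dots,2,0$. Then $Q_0\le Q_2\le\dots\le Q_{2m}=0$. Expanding $\|x-\sum y_jv_j\|^2\ge0$ and using (4), we get
$$
\|x\|^2\ge\sum_j\big(2y_jz_j-(-1)^jy_j^2\big)=\sum_j(-1)^jz_j^2+\sum_{j\text{ odd}}(y_j+z_j)^2 .\qquad∎
$$

## 4. General datasets

We now return to exponentials. Lemma 4.1 shows that, once centred and normalized, they form TP families. Lemma 4.2 translates alternating inequalities into a statement about shape. Together with Theorem 3.5, they give Theorem 4.4.

We endow $\mathbb R^n$ with the inner product $\langle x,y\rangle=\sum w_ix_iy_i$. Let $P$ be the orthogonal projection onto the complement of $\mathbf 1=(1,\dots,1)$.

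**Lemma 4.1.** *If $k_0<\dots<k_N$ and $n\ge N+2$, then the Gram matrix of the vectors $P\phi_{k_j}(\mathfrak t)$ is TP.*

*Proof.* Let $K$ be a set of $r$ of the rates and let $J=\{i_0<\dots<i_r\}$. Let $\Delta_K(J)$ be the determinant with rows $\big(1,(\phi_k(t_i))_{k\in K}\big)$, for $i\in J$. Subtracting from each row the previous one gives
$$
\Delta_K(J)=\int_{t_{i_0}}^{t_{i_1}}\!\!\cdots\int_{t_{i_{r-1}}}^{t_{i_r}}\det\big(e^{ks_l}\big)_{1\le l\le r,\ k\in K}\;ds_r\cdots ds_1 .
$$
This is positive, since the kernel $e^{ks}$ has positive determinants on increasing arguments [9, Chapter 4].

By the Schur complement and Cauchy–Binet formulas, the minor of the Gram matrix with rows $K$ and columns $K'$ equals
$$
\frac1{\langle\mathbf 1,\mathbf 1\rangle}\sum_{|J|=r+1}\Big(\prod_{i\in J}w_i\Big)\Delta_K(J)\Delta_{K'}(J).
$$
The sum is not empty, because $r+1\le N+2\le n$. ∎

For a real function $F$ on a totally ordered set, define its *rise up to $k$* and its *fall after $k$* as
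$$
F^\uparrow(k)=\sup_{s_1\le s_1'\le\dots\le s_r\le s'_r\le k}\ \sum_i\big(F(s_i')-F(s_i)\big),\qquad
F^\downarrow(k)=\sup_{k\le s_1\le s_1'\le\dots\le s_r\le s'_r}\ \sum_i\big(F(s_i)-F(s_i')\big).
$$
These are the positive variation of $F$ to the left of $k$ and its negative variation to the right of $k$. The next lemma is a form of Jordan's decomposition.

**Lemma 4.2.** *The following are equivalent.*

1. *$\sum_{j=0}^{2m}(-1)^jF(k_j)\ge0$ for all $m\ge0$ and all $k_0<\dots<k_{2m}$.*
2. *$F=F^\uparrow+F^\downarrow+c$ for a constant $c\ge0$.*
3. *$F=A+B$, where $A\ge0$ is nondecreasing and $B\ge0$ is nonincreasing.*

*Proof.* Assume item 1. It also holds for nondecreasing sequences, because equal neighbours cancel. Apply it to a sequence from the definition of $F^\uparrow(k)$, followed by $k$, followed by a sequence from the definition of $F^\downarrow(k)$. This gives $F^\uparrow(k)+F^\downarrow(k)\le F(k)$.

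On any interval $[k,k']$, the increment of $F$ is its positive variation minus its negative variation. That is also the increment of $F^\uparrow+F^\downarrow$, so item 2 follows.

Item 2 clearly implies item 3. Item 3 implies item 1, since an alternating sum of an odd number of nonnegative monotone terms is nonnegative. ∎

The function $\mathcal R$ is bounded and continuous, and for $k\neq0$ it is a quotient of real exponential sums. So it is either constant or has finitely many critical points, and it extends continuously to $[-\infty,\infty]$.

**Definition 4.3.** Suppose that $\mathcal R$ is not constant, and fix a global minimizer $k^*\in[-\infty,\infty]$. Every other local minimizer in $[-\infty,\infty]$ is a *secondary minimum*. Its *depth* is the increase of $\mathcal R$ from it to the next local maximum in the direction of $k^*$.

**Theorem 4.4.** *For every dataset and all positive weights, (1) holds. Hence $\mathcal R=\mathcal R^\uparrow+\mathcal R^\downarrow+c$ for a constant $c\ge0$. If $\mathcal R$ is not constant, the depths of its secondary minima add up to at most $\inf\mathcal R$.*

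*Proof.* Suppose first that $n\ge2m+2$. By Lemma 4.1, the normalizations $v_j$ of the vectors $P\phi_{k_j}(\mathfrak t)$ form a TP family. With $x=PT$ we have $\mathcal R(k_j)=\|x\|^2-\langle x,v_j\rangle^2$. So the left side of (1) equals $\|x\|^2-\sum(-1)^j\langle x,v_j\rangle^2$, which is nonnegative by Theorem 3.5.

If $n$ is smaller, add observations at new instants with weight $\varepsilon$, and let $\varepsilon\to0$. Each $\mathcal R(k_j)$ converges to its original value, because the original normal equations are nonsingular.

The decomposition now follows from Lemma 4.2, which we may also apply on $[-\infty,\infty]$. The depths of the secondary minima to the left of $k^*$ add up to $\mathcal R^\uparrow(k^*)$, and those to the right add up to $\mathcal R^\downarrow(k^*)$. The total is $\mathcal R(k^*)-c$. ∎

**Remark 4.5.** When $\inf\mathcal R>0$, at most $1/\delta$ secondary minima can have depth $\delta\inf\mathcal R$ or more, whatever the size of the dataset. We do not know whether $\mathcal E_p^p$ satisfies (1) for finite $p\ne2$ and $m\ge2$.

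## 5. Examples

### 5.1. Datasets with prescribed errors

**Theorem 5.1.** *Let $r_0,\dots,r_N$ satisfy the conditions of Lemma 4.2, and let $\varepsilon>0$. There are a dataset with unit weights and rates $k_0<\dots<k_N<0$ such that $|\mathcal R(k_j)-r_j|<\varepsilon$ for every $j$.*

*Proof.* Write $r_j=A_j+B_j$ as in Lemma 4.2. After rounding down to multiples of a small number $\delta^2$, we may assume that $A_j=\delta^2a_j$ and $B_j=\delta^2b_j$, with integers $0\le a_0\le\dots\le a_N$ and $b_0\ge\dots\ge b_N\ge0$.

Take a large integer $M$ and build $T$ from consecutive blocks:

- Block $0$ has $M$ copies of $\delta$ and then $a_0$ zeros.
- Block $j$, for $1\le j\le N$, has $a_j-a_{j-1}$ zeros and then $b_{j-1}-b_j$ copies of $\delta$.
- The last block has $b_N$ copies of $\delta$ and then $M$ zeros.

Let $c_j$ be the total length of blocks $0,\dots,j$. The first $c_j$ observations contain exactly $a_j$ zeros, and the others contain exactly $b_j$ copies of $\delta$.

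For $\theta>1$, put $t_i=\theta^i$ and $k_j=-\theta^{-c_j-1/2}/(j+1)$. These rates increase strictly with $j$. As $\theta\to\infty$, the number $\exp(k_jt_i)$ tends to $1$ if $i\le c_j$ and to $0$ otherwise. So $\mathcal R(k_j)$ tends to the error made by fitting one constant on each side of the cut, which is
$$
\delta^2a_j\Big(1-\frac{a_j}{c_j}\Big)+\delta^2b_j\Big(1-\frac{b_j}{n-c_j}\Big).
$$
Both $c_j$ and $n-c_j$ are at least $M$. It is enough to choose first $M$ and then $\theta$ large. ∎

### 5.2. Many valleys approaching the bound

Fix $m\ge1$ and consider the sequence $m,\,m+1,\,m,\dots,m+1,\,m$, with $2m+1$ terms. It equals $A_j+B_j$, with $A_j=\lceil j/2\rceil$ and $B_j=m-\lfloor j/2\rfloor$. For $\varepsilon<1/2$, the dataset given by Theorem 5.1 has at least $m$ secondary minima.

Each of the $m$ bumps contributes at least $1-2\varepsilon$ to $\mathcal R^\uparrow(k^*)$ or to $\mathcal R^\downarrow(k^*)$. So the total depth is at least $m(1-2\varepsilon)$, while $\inf\mathcal R\le m+\varepsilon$. The bound in Theorem 4.4 therefore cannot be multiplied by any constant smaller than $1$.

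### 5.3. Minors of order two are not enough

Normalize the vectors $(1,0,0)$, $(1,1,0)$, $(1,1,1)$, $(0,1,1)$, $(0,0,1)$. All the minors of orders one and two of their coordinate matrix are nonnegative, and hence so are those of their Gram matrix. Yet for $x=(1,0,1)$ the alternating sum in Theorem 3.5 is
$$1-\tfrac12+\tfrac43-\tfrac12+1=\tfrac73>2=\|x\|^2 .$$
So the theorem does depend on minors of higher order.

## 6. Economic models and *nlstac*

We turn to the second objective. Throughout this section, the linear coefficients range over all real numbers.

### 6.1. Discarding rates

Suppose that TAC has computed $r_j=\mathcal R(k_j)$ at $k_0<\dots<k_N$. Put $k_{-1}=-\infty$ and $k_{N+1}=\infty$. For $-1\le j\le N$, define
$$
\Lambda_j=\sum_{1\le i\le j}(r_i-r_{i-1})_+\ +\sum_{j+1\le i\le N-1}(r_i-r_{i+1})_+ ,
$$
where $s_+=\max\{s,0\}$.

**Corollary 6.1.** *We have $\mathcal R\ge\Lambda_j$ on $[k_j,k_{j+1}]$. In particular, if $\Lambda_j>\min_ir_i$, this interval contains no global minimizer.*

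*Proof.* For $k$ in the interval, the two sums are at most $\mathcal R^\uparrow(k)$ and $\mathcal R^\downarrow(k)$, respectively. Apply Theorem 4.4. ∎

**Remark 6.2.** No larger bound that depends continuously on $r_0,\dots,r_N$ alone is valid for all datasets and grids. To see this, insert $\Lambda_j$ between $r_j$ and $r_{j+1}$. Write $r_i=r_i^\uparrow+r_i^\downarrow+c$, and assign $c$ to the nonincreasing part for $i\le j$ and to the nondecreasing part for $i>j$. Splitting $\Lambda_j$ into its two sums shows that the longer sequence still has the form $A+B$. So Theorem 5.1 applies to it.

The corollary certifies which intervals may be dropped. It does not say that refining only around the best sampled rate finds the global minimum.

### 6.2. Demand curves

As noted in [2], the demand model of Hursh and Silberberg [14] can be written as $\log_{10}Q=a\,e^{dC}+b$, where $C$ is the price and $Q$ the consumption. Observations at the same price can be replaced by their mean, weighted by their number. The original sum of squares is then the weighted one plus a nonnegative constant, and adding such a constant preserves (1). So (1) and Corollary 6.1 hold for $d<0$, even when prices are repeated.

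### 6.3. The exponential autoregressive model

The ExpAR model of order $q$, see [15, 2], is
$$
x_t=\sum_{i=1}^q\big(c_i+\pi_ie^{-\gamma x_{t-1}^2}\big)x_{t-i}+\varepsilon_t .
$$
Given a finite series and $\gamma>0$, let $\mathcal S_q(\gamma)$ be the least value of $\sum_{t>q}\varepsilon_t^2$ over the coefficients $c_i$ and $\pi_i$.

**Proposition 6.3.** *For every series, $\mathcal S_1$ satisfies (1) on $(0,\infty)$. There is a series for which $\mathcal S_2$ violates (1) with $m=1$.*

*Proof.* Let $q=1$. The terms with $x_{t-1}=0$ contribute a nonnegative constant. Every other term equals
$$x_{t-1}^2\big(x_t/x_{t-1}-c_1-\pi_1e^{-\gamma x_{t-1}^2}\big)^2.$$
This is a weighted exponential fit with instants $x_{t-1}^2$ and rate $-\gamma$. We merge repeated instants as above. If fewer than two remain, $\mathcal S_1$ is constant. Otherwise Theorem 4.4 applies.

For $q=2$, take the series $(-4,1,0,2,3,x_6)$ and put $z=e^{-\gamma}$. The design matrix for $(c_1,\pi_1,c_2,\pi_2)$ is
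$$
\begin{pmatrix}1&z&-4&-4z\\0&0&1&1\\2&2z^4&0&0\\3&3z^9&2&2z^9\end{pmatrix}.
$$
For $0<z<1$, its first three rows are independent, and it is singular exactly when
$$
(1-z^3)(1-z^9)-6z^3(1-z)(1-z^5)=0 .
$$
This polynomial equals $1$ at $z=0$ and is asymptotic to $-3(1-z)^2$ as $z\to1$. So it has a root $z_0\in(0,1)$.

At $z_0$, an exact fit is possible for only one value of $x_6$. For any other value, $\mathcal S_2$ is positive at $\gamma=-\log z_0$ and vanishes at all other nearby $\gamma$. ∎
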